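# A Model-Free Upper Bound on Cache Hit Probability for Conditionally Poisson Traffic

Claude

*Autonomous unpublished manuscript*

Caching policies are judged against upper bounds on the hit probability. Bélády's bound needs only a trace, but it lets the cache see the future. The hazard rate (HR) bound does not, but it needs the law of the requests. We show that, for conditionally Poisson traffic and large caches, the non-anticipative optimum can be measured from one trace with no model of popularity. The intensities may be unknown, non-stationary, irregular in time and dependent across objects.

Our benchmark is the best policy that knows the intensities and pays $\gamma\in(0,1]$ hits per prefetch. For $\gamma=1$ this is the best policy that never prefetches. Given a large capacity $B$ and a trace of expected length at least $B$, we compute, with $B^{o(1)}$ operations per request, a number that with high probability is at least the optimum and exceeds it by at most $(\log\log B)^5/\sqrt{\gamma\log B}$. Every statistic has worst-case error $\Omega(1/\sqrt{1+\gamma\log B})$, so the rate is optimal up to the $\log\log B$ factors. For $\gamma=0$, which is the HR bound itself, only the trivial value $1$ can be certified.

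The upper bound extends to objects with a bounded ratio of sizes. Without prefetching, it also extends to arbitrary request sequences thinned at random with a known retention probability $p\le 1/2$. All accuracy guarantees are asymptotic in $B$.

## 1 Introduction

An operator who measures a hit probability of 60% wants to know whether a better policy could reach 80%. The only evidence is usually a request trace. A useful answer must be computable from that trace, must hold for every implementable policy, and must be close to what some policy achieves.

### 1.1 Offline and model based upper bounds

Bélády's algorithm [1] and the flow bounds of [2] are computed from the trace alone. They exploit chance repetitions that no online policy can foresee, so they can be loose.

Panigrahy, Nain, Neglia and Towsley [3] removed this foresight. Their HR bound is the hit probability obtained by always holding the $B$ objects with the largest hazard rates. It has two limitations. First, it allows unlimited free prefetching, and [3] leaves the cost of prefetching to future work. Second, the hazard rates must be known. For a real trace they are fitted, and the result need not be an upper bound if the fitted model is wrong.

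Better fitting cannot remove the second limitation. If popularities vary arbitrarily and most objects are requested a few times, their intensities cannot be learned. This leads to our question. *Can one trace give a valid and tight bound on all non-anticipative policies, even when it is impossible to learn the popularities?*

### 1.2 Our approach: a bound read from neighbouring requests

Some randomness must be assumed, since for a deterministic sequence Bélády's schedule is itself a non-anticipative policy. We assume only that requests are Poisson given their intensities. This includes the four models analyzed in Section 4 of [3]: Poisson, on-off, Markov modulated and shot noise traffic.

We replace the capacity constraint by prices and write the value of each object as a sum of local terms, one per request. We estimate each term from the $K$ previous and $K$ next requests for the same object, where $K\approx\log B/\log\log B$. Each estimate is very noisy but nearly unbiased, and the noise cancels over the trace.

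Our contributions are as follows.

1. For large $B$, any prefetch cost $\gamma\in(0,1]$ and at least $B$ expected requests, we give a high-probability upper bound within $(\log\log B)^5/\sqrt{\gamma\log B}$ of the optimum (Theorem 1). The error does not depend on the catalog size or on the intensities.
2. We extend it to bounded size ratios (Theorem 2) and, without prefetching, to randomly thinned arbitrary sequences (Corollary 1).
3. We prove that this worst-case rate is optimal up to the $\log\log B$ factors, and that the HR bound has no nontrivial model-free certificate (Theorem 3).

These results determine what a trace can certify in principle. We have not optimized the estimator, and our error guarantee is not informative at practical cache sizes.

Section 2 treats equal size objects and Section 3 variable sizes. Section 4 discusses specific request processes. Section 5 proves the lower bounds, Section 6 reviews related work, and Section 7 concludes.

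## 2 Equal Size Objects

Below, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

### 2.1 Model and main result

Requests for objects $i=1,\dots,n$ form independent Poisson processes on $(0,T]$, with arbitrary integrable intensities $\lambda=(\lambda_i(t))$. Random intensities are handled by conditioning (Section 4.1). The *mass* of an interval is its expected number of requests, and $m$ is the total mass. The *trace* is the list of the $N$ requested objects in order.

A *policy* chooses a cache content $S(t)$ with $|S(t)|\le B$ and $S(0)=\emptyset$. The content is left-continuous and changes finitely often. It may depend on all of $\lambda$, on the requests before $t$, and on an independent random seed.

A request for $i$ at time $t$ is a *hit* if $i\in S(t)$. An object may enter the cache for free immediately after its own request. Any other entry is a *prefetch*. A *demand* policy never prefetches. Define

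$$H_\gamma=\sup_{\text{policies}}\mathbb E[\text{hits}-\gamma\cdot\text{prefetches}],\qquad h_\gamma=H_\gamma/m .$$

A policy that makes $\pi m$ prefetches in expectation therefore has hit probability at most $h_\gamma+\gamma\pi$. The two extreme costs are familiar.

- **$h_0$ is the HR bound.** The expected number of hits is $\mathbb E\int\sum_{i\in S(t)}\lambda_i(t)\,dt$. Its supremum is the integral of the sum of the $B$ largest intensities.
- **$h_1$ is the best hit probability of a demand policy.** Postpone each prefetch until the first request for that object during its stay. This gives a demand policy and loses at most one hit per prefetch. In particular, $h_1$ is at most Bélády's bound with optional admission.

**Theorem 1 (Model-free upper bound).** *There is $B_0$ such that the following holds for all $B\ge B_0$ and $\gamma\in(0,1]$. Let*
$$\varepsilon=\frac{(\log\log B)^5}{\sqrt{\gamma\log B}} .$$
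*There is a function $U_\gamma$ of the trace, computable with $N B^{o(1)}$ arithmetic operations, such that for every $n$ and every $\lambda$ with $m\ge B$,*
$$\mathbb P\big(h_\gamma\le U_\gamma\le h_\gamma+\varepsilon\big)\ge 1-B^{-1/3}.$$

Let $K$ be the largest power of two not exceeding $\log B/\log\log B$. If $\gamma<1/K$, then $\varepsilon>1$ and we take $U_\gamma=1$. So assume $\gamma\ge1/K$, and set

$$L=\lfloor\sqrt K/\log K\rfloor,\quad \rho=\gamma/L,\quad s=\lfloor\gamma B/L^2\rfloor,\quad J=L^3,\quad M=Js .$$

Then $\gamma LB/2\le M\le\gamma LB$, $M=B^{1+o(1)}$ and $e^{O(K)}=B^{o(1)}$. All $o(1)$ terms are uniform in $\gamma$ and $\lambda$. For an interval $E$, let $H(E)$ be the value of $H_\gamma$ on $E$, starting from an empty cache.

### 2.2 Replacing the capacity by tolls

Let $E$ be an interval of mass $m_E$, cut into $J$ *slots* of mass at most $s$ each. The $J-1$ interior boundaries are *checkpoints*. Let $\mu_i$ be the mass of object $i$ in $E$.

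Given prices $\theta\in\mathbb R_+^{J-1}$, consider object $i$ alone. It earns $1$ per hit, pays $\gamma$ per prefetch, and pays $\theta_j$ if it is cached at checkpoint $j$. Let $F_i(\theta)\ge0$ be its optimal expected gain, and put

$$D(\theta)=B\sum_j\theta_j+\sum_iF_i(\theta).$$

Let $\Theta$ be the set of price vectors obtained by placing at most $L^2$ *tolls* of price $\rho$ at checkpoints, with repetition allowed. Then $|\Theta|\le J^{L^2}=B^{o(1)}$.

**Lemma 1.** $\;H(E)\le\min_{\theta\in\Theta}D(\theta)\le H(E)+7m_E/L+B^{1/2+o(1)}$.

*Proof.* Condition on the seed and on the requests for all objects other than $i$. A policy then acts on $i$ as a single-object policy. The prices paid by all objects total at most $B\sum_j\theta_j$. Hence $H(E)\le D(\theta)$ for every $\theta\ge0$.

For the other direction, consider families of independent single-object policies whose *expected* occupancy is at most $B$ at each checkpoint. Let $D^*\le m_E$ be the supremum of their expected net reward, that is, hits minus $\gamma$ times prefetches. The achievable vectors of reward and occupancies form a convex set, and the empty policy is strictly feasible. Lagrange duality gives $\theta^*\ge0$ with $D(\theta^*)=D^*$. In particular, $\sum_j\theta^*_j\le m_E/B\le\gamma L$.

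*Rounding the prices.* Round the partial sums of $\theta^*$ down to multiples of $\rho$. This gives $\theta\in\Theta$ and changes the price of any stay in the cache by less than $\rho$. A policy for $i$ with nonnegative gain makes at most $\mu_i/\gamma$ prefetches in expectation, so it has at most $2\mu_i/\gamma$ stays in expectation. Therefore $D(\theta)\le D^*+2m_E/L$.

*Meeting the capacity.* Take a feasible family with reward at least $\max(0,D^*-1)$. It makes at most $m_E/\gamma$ prefetches in expectation. Call a slot *heavy* if more than $B/L$ prefetches take effect in it in expectation, and *light* otherwise. There are at most $m_EL/(\gamma B)$ heavy slots, so their total mass is at most $m_E/L$.

Retain each object independently with probability $1-3/L$, and run the policies of the retained objects in a virtual cache. This loses at most $3m_E/L$. The number of objects that are ever in the virtual cache during a given light slot is a sum of independent indicators. Its mean is at most
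$$(1-3/L)(B+B/L+s)\le B(1-1/L).$$
By Chebyshev's inequality, the probability that it exceeds $B$ in some light slot is at most $L^5/B$.

The real cache copies the virtual one in light slots and is frozen in heavy slots. When copying resumes, each object to be loaded has entered the virtual cache since the freeze. It did so either by a prefetch that the virtual cache paid for, or at a request in a heavy slot. Each request in a heavy slot thus costs at most $1+\gamma$, for an expected total of at most $2m_E/L$.

If copying would exceed the capacity, the real cache empties and stops. By the Cauchy–Schwarz inequality, this loses at most $(M+1)\sqrt{L^5/B}=B^{1/2+o(1)}$ in expectation. Hence $H(E)\ge D^*-5m_E/L-B^{1/2+o(1)}$. ∎

### 2.3 The value of an object as a sum over its requests

Fix $\theta\in\Theta$ and one object, of mass $\mu$ in $E$. Measure time by the mass of this object. Its requests are then a unit-rate Poisson process on $(0,\mu]$, and the tolls sit at fixed positions.

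We allow a terminal reward $y\in[0,\gamma]$ for being cached at the end. Let $W^{\rm in}$ and $W^{\rm out}$ be the optimal remaining gains when the object is cached and when it is not. Let $d=W^{\rm in}-W^{\rm out}$.

**Lemma 2.** *Start from $W^{\rm in}=d=y$ and move backwards in time.*

- *Across a toll-free stretch of mass $a$, $W^{\rm in}$ increases by $a$ and $d$ becomes $\min\{\gamma,\,1-(1-d)e^{-a}\}$.*
- *Across a toll of any price $\rho$, $W^{\rm in}$ decreases by $\min(\rho,d)$ and $d$ becomes $(d-\rho)^+$.*

*Proof.* Since $d\ge0$, a cached object is best kept until the next toll. For an uncached object, the only decision is when to prefetch it if no request has arrived. Prefetching after mass $u$ loses $1-(1-\gamma)e^{-u}\ge\gamma$ relative to being cached, with equality at $u=0$. Never prefetching loses $1-(1-d)e^{-a}$. At a toll, one either pays $\rho$ or evicts just beforehand and loses $d$. ∎

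Let $F(x,x')$ be the optimal gain on $(x,x']\cap(0,\mu]$, starting uncached and with no terminal reward. Thus $F_i(\theta)=F(0,\mu)$. Define the *interaction at scale $w$* by

$$I_w(x)=F(x-w,x+w)-F(x-w,x)-F(x,x+w).$$

It vanishes for $x\notin(0,\mu)$.

Let $x\in(0,\mu)$ be distinct from the toll positions, with $r^-$ tolls before it and $r^+$ after it. Its *profile* is $A=(A^-,A^+)$. Here $A^+_1\le\dots\le A^+_{r^++1}$ are the distances from $x$ to the later tolls and, last, to the end $\mu$. The vector $A^-$ is defined in the same way towards $0$.

The untruncated interaction $F(0,\mu)-F(0,x)-F(x,\mu)$ is a function $I(A)$ of the profile. A toll at either end of an interval does not affect its value. Hence $I_w(x)=I(A\wedge w)$, where the minimum is taken entrywise.

**Lemma 3.** *We have $0\le I\le1$ and $|I(A)-I(A\wedge w)|\le2e^{-w}$. On profiles of given lengths with entries at most $w$, the function $I$ is $\ell_w$-Lipschitz in the sup norm, where $\ell_w=5w$ if $2w\le\gamma$ and $\ell_w=3w+5$ otherwise.*

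The proof is in Appendix 8.1. The point is that $\ell_w$ does not grow with the number of tolls or with $1/\gamma$.

Let $w_0$ be the smallest power of two that is at least $\log K$, and let $\mathcal W=\{1/K,2/K,4/K,\dots,w_0\}$. Put $a_w=1/(2w)$ for $w<w_0$, and $a_{w_0}=1/w_0$.

**Lemma 4.** $\;\displaystyle\Big|F(0,\mu)-\int_0^\mu\sum_{w\in\mathcal W}a_wI_w(x)\,dx\Big|\le\frac{3\mu}K .$

*Proof.* Let $\bar F_w=w^{-1}\int_{\mathbb R}F(x,x+w)\,dx$. Then $\bar F_w\to F(0,\mu)$ as $w\to\infty$, and
$$\bar F_{2w}-\bar F_w=\frac1{2w}\int_0^\mu I_w(x)\,dx .$$
Sum this identity over $w=1/K,2/K,4/K,\dots$.

By Lemma 2, a window of mass $a\le1/K\le\gamma$ has value at most $a-1+e^{-a}\le a/(2K)$. Hence $0\le\bar F_{1/K}\le\mu/(2K)$. For $w\ge w_0$, Lemma 3 lets us replace $I_w$ by $I_{w_0}$ with error at most $2/K$. The weights $1/(2w)$ of these scales sum to $1/w_0\le1$. ∎

### 2.4 Estimating an interaction from $2K$ requests

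The profile is unknown, but the neighbours of a request carry information about it. For a request at $x$ and $k=1,\dots,K$, let $Y^+_k$ be one plus the number of tolls between $x$ and the $k$th next request for the same object in $E$. Set $Y_k^+=r^++2$ if there is no such request. Define $Y_k^-$ in the same way from the previous requests. These numbers, and $r^\pm$, depend only on $\theta$ and on the slots in which the requests fall.

We need a polynomial approximation whose error is almost independent of the dimension. Let $\mathcal M$ be the set of pairs of nondecreasing vectors with entries in $[0,1]$, of two given lengths at most $K$.

**Lemma 5.** *Let $g:\mathcal M\to[0,1]$ be $1$-Lipschitz in the sup norm. For each integer $q\ge1$ there is a polynomial $P$ of total degree at most $q$ with $|P-g|\le C(\log K)^3/q$ on $\mathcal M$.*

The proof is in Appendix 8.2.

**Lemma 6.** *For each $w\in\mathcal W$ and each $(r^-,r^+)$ there is a function $\psi_w$, bounded in absolute value by $B^{o(1)}$, such that for a request with any profile $A$,*
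$$\big|\mathbb E\,\psi_w(Y^-,Y^+)-I(A\wedge w)\big|\le C\ell_w\sqrt{w/K}\,(\log K)^{7/2}.$$

*Proof.* **Independent samples.** Extend the unit-rate process to the whole line. On each side of the request, let $\Gamma^\pm$ be the distance to the $(K+1)$st point. Given $\Gamma^\pm$, the $K$ nearer points are, up to order, independent and uniform. So $Y_1^\pm,\dots,Y_K^\pm$ are, up to order, independent samples from the distribution function
$$x_j^\pm=\min(A_j^\pm/\Gamma^\pm,1),\qquad j\le r^\pm+1 .$$
The two sides are independent, and $\mathbb E|\Gamma^\pm-K|\le\sqrt{K+2}$.

**A change of variables.** Put $u^\pm_j=1-e^{-A^\pm_j/w}$. Then $A_j\wedge w=w\min\{1,-\log(1-u_j)\}$, which is $ew$-Lipschitz in $u_j$. By Lemma 3,
$$I(A\wedge w)=I_{\min}+e\ell_ww\,g(u),$$
where $I_{\min}$ is a constant and $g$ is as in Lemma 5.

Let $k=K/w$, an integer in $[2,K^2]$. For every $\delta\in(0,1/2)$, the monomial $z^{k-1}$ is within $\delta$ on $[-1,1]$ of a polynomial $R$ of degree $O(\sqrt{k\log(1/\delta)})$ [4, Theorem 3.3]. Take $\delta=K^{-3}$. Let $Q$ be the primitive of $k(R(1-x)+\delta)$ that vanishes at $0$, scaled so that $Q(1)=1$. Then:

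- $Q$ is nondecreasing on $[0,1]$;
- its degree is at most $q_0=C\sqrt{k\log K}$;
- $|Q(x)-1+(1-x)^k|\le2/K$ on $[0,1]$.

For $t\ge0$ and $\Gamma>0$ we have $|((1-t)^+)^k-e^{-kt}|\le1/k$ and $|e^{-tK/\Gamma}-e^{-t}|\le|\Gamma-K|/K$. Applying $Q$ entrywise, we obtain
$$\mathbb E\|Q(x)-u\|_\infty\le C/\sqrt K. \tag{1}$$

If $q_0>K$, then $w\le C\sqrt{w\log K/K}$, and the constant $\psi_w=I_{\min}$ proves the lemma. Otherwise apply Lemma 5 to $g$ with $q=\lfloor K/q_0\rfloor\ge c\sqrt{Kw/\log K}$. The polynomial
$$\Pi(x)=I_{\min}+e\ell_ww\,P(Q(x))$$
has degree at most $K$ and is bounded by $K^{O(1)}$ on $\mathcal M$. By (1),
$$|\mathbb E\,\Pi(x)-I(A\wedge w)|\le C\ell_ww\Big(\frac{(\log K)^{7/2}}{\sqrt{Kw}}+\frac1{\sqrt K}\Big).$$
Since $w\le2\log K$, this is the required bound.

**An unbiased estimate of $\Pi$.** A polynomial $f$ of degree at most $K$ in a probability vector $\nu$ can be made homogeneous of degree $K$, using $\sum_j\nu_j=1$. Its symmetric $K$-linear form, evaluated at the point masses at $Y_1,\dots,Y_K$, is
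$$\frac1{K!}\sum_{\emptyset\ne V\subseteq\{1,\dots,K\}}(-1)^{K-|V|}\,|V|^K f(\hat\nu_V), \tag{2}$$
where $\hat\nu_V$ is the empirical law of $(Y_k)_{k\in V}$. By multilinearity, (2) has mean $f(\nu)$ when the samples are independent with law $\nu$. Its absolute value is at most $(2e)^K\sup|f|$. Define $\psi_w$ by applying (2) to $\Pi$, once on each side. ∎

Let $\psi=\sum_{w\in\mathcal W}a_w\psi_w$, which is bounded by $B^{o(1)}$. Define
$$\widehat D(\theta)=B\sum_j\theta_j+\sum_{\text{requests in }E}\psi(Y^-,Y^+). \tag{3}$$
By Lemma 3, $\sum_wa_w\ell_w\sqrt w\le C(\gamma^{-1/2}+\sqrt{\log K})$. Lemmas 4 and 6 and the Mecke formula [5, Theorem 4.1] now give
$$|\mathbb E\widehat D(\theta)-D(\theta)|\le\beta m_E,\qquad\beta=\frac{C(\log K)^4}{\sqrt{\gamma K}} . \tag{4}$$
Note that $1/L\le\beta$ and $\beta=o(\varepsilon)$.

### 2.5 Upper bound on the hit probability

Cut the trace into $n_E=\lfloor N/M\rfloor+1$ *epochs* of $M$ consecutive requests, and cut each epoch into $J$ slots of $s$ requests. Fill the last epoch with blank requests, which contribute no term to (3). Let $\widehat D_e$ be the statistic (3) for epoch $e$. The bound is

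$$\widehat H=\sum_{e=1}^{n_E}\min_{\theta\in\Theta}\widehat D_e(\theta),\qquad U_\gamma=\frac{\widehat H}{N}+\frac\varepsilon2,$$

with $U_\gamma=1$ if $N=0$.

*Proof of Theorem 1.* Appendix 8.3 computes $\psi$ with $B^{o(1)}$ operations. Since $|\Theta|=B^{o(1)}$, the running time follows.

Change time so that the total intensity is $1$ on $(0,m]$, and continue after $m$ with a unit-rate stream of blanks. Let $\tau_e$ be the time of request number $(e-1)M$, with $\tau_1=0$. This is a stopping time, and almost surely $e\le n_E$ exactly when $\tau_e<m$.

Condition on the past at $\tau_e$. Let $E_e=(\tau_e,\tau_e+M]$, cut into slots of length $s$, and let $m_e$ be its non-blank mass. Let $D_e$ be its dual function, and let $\widetilde D_e$ be the statistic (3) for these slots. Lemma 1 and (4) apply to $E_e$. Three further errors remain.

*Fluctuation.* Adding one request changes at most $2K+1$ terms of (3). The Poisson Poincaré inequality [5, Theorem 18.7] bounds a variance by the integral of the mean squared effect of adding a point. Thus $\operatorname{Var}\widetilde D_e(\theta)\le MB^{o(1)}$. Summing over $\Theta$,
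$$\mathbb E\max_\theta|\widetilde D_e(\theta)-\mathbb E\widetilde D_e(\theta)|\le B^{1/2+o(1)} .$$

*Slot boundaries.* Let $N_j$ count the requests in $(\tau_e,\tau_e+js]$. Slotting by time and slotting by count disagree on at most $\sum_{j\le J}|N_j-js|$ requests. This number has mean at most $J\sqrt M$, and each such request affects at most $2K+1$ terms. Hence $\mathbb E\max_\theta|\widehat D_e(\theta)-\widetilde D_e(\theta)|\le B^{1/2+o(1)}$.

*Epoch ends.* Let $\Delta_e=|\tau_{e+1}-\tau_e-M|$, so that $\mathbb E\Delta_e\le\sqrt M$. Extending an interval to the right raises its value by at most the added mass. Hence $|H(E_e)-H((\tau_e,\tau_{e+1}])|\le\Delta_e$. Also $\sum_em_e\le m+\sum_e\Delta_e$.

We now join the epochs. For any fixed partition of time into $k$ intervals $E'$,
$$\sum H(E')\le H_\gamma\le\sum H(E')+(k-1)\gamma B .$$
The first inequality follows by concatenating policies. For the second, imitate a given policy on $E'$ by simulating the earlier requests and prefetching its initial content. These inequalities hold for every partition, so they hold for the realized one. There $(n_E-1)\gamma B\le2N/L$.

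Combining the estimates gives
$$|\widehat H-H_\gamma|\le C\beta(m+N)+Z,\qquad \mathbb EZ\le\mathbb E[n_E]\,B^{1/2+o(1)}\le mB^{-1/2+o(1)},$$
with $Z\ge0$, where the last step uses $m\ge B$. By the Markov and Chebyshev inequalities, both $Z\le m/L$ and $|N-m|\le m/L$ hold except with probability $B^{-1/2+o(1)}$. On that event, $|\widehat H/N-h_\gamma|\le C\beta\le\varepsilon/2$. ∎

## 3 Variable Size Objects

Now let object $i$ have size $\sigma_i\in[1,\sigma]$, recorded in the trace, and let $B$ bound the cached volume. For *object hits*, rewards and prefetch costs are as before. For *byte hits*, both are multiplied by $\sigma_i$, and we normalize by the expected requested volume.

**Theorem 2.** *For each fixed $\sigma$, Theorem 1 holds for object hits and for byte hits, with $B_0$ depending on $\sigma$.*

*Proof.* Charge object $i$ the amount $\sigma_i\theta_j$ at checkpoint $j$, and measure occupancy by volume.

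For object hits, its tolls have price $\sigma_i\rho$, which is below $\gamma$ for large $B$. Lemmas 2–6 use nothing else about the price. We compute one function $\psi$ for each object that appears in the trace.

For byte hits, $F_i$ is $\sigma_i$ times its unit-size value, so we multiply $\psi$ by $\sigma_i$. Here $D^*\le\sigma m_E$, so we allow $\sigma L^2$ tolls. We still have $|\Theta|=B^{o(1)}$ and profiles of length at most $K$. We divide $\widehat H$ by the requested volume, whose variance is at most $\sigma^2m$.

In Lemma 1, retain each object with probability $1-3\sigma/L$. The volume present in a light slot then has mean at most $B(1-\sigma/L)$ and variance at most $\sigma B$. Every error term grows by a factor that depends only on $\sigma$. These factors are absorbed because $\beta=o(\varepsilon)$. ∎

## 4 Specific Request Arrival Processes

### 4.1 On-off, Markov modulated and shot noise traffic

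In these models $\lambda$ is random, and requests are Poisson given $\lambda$. Theorem 1 applies conditionally on every realization with $m\ge B$, whatever the law of $\lambda$. It covers policies that observe the environment as well as those that do not.

A policy that has to learn $\lambda$ may fall short of $h_\gamma$. However, no bound valid for all laws of $\lambda$ can aim lower, because $\lambda$ might be deterministic and built into the policy.

The HR rule that [3] uses for these models ranks objects by $\lambda_i(t)$, so its conditional value is $h_0$. With high probability, therefore,
$$U_1\le\min\{\text{HR bound},\ \text{Bélády's bound}\}+\varepsilon ,$$
where both bounds are expected values given $\lambda$.

**Remark.** Both of these bounds can be far above $h_1$ at the same time. Let $n=qB$ objects take turns at being the only active one, in very fast rotation, over a long horizon. Then $h_0=1$. The next request is almost uniform over the objects, so $h_1$ is at most about $1/q$. For large $q$, a block of $\sqrt q\,B$ requests contains about $B/2$ repetitions, all of which an offline cache can serve. Bélády's bound is thus of order at least $1/\sqrt q$.

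### 4.2 Arbitrary traffic behind a random load balancer

The randomness that we need can also come from the system. Let $r_1,\dots,r_T$ be *any* request sequence. Suppose each request reaches our cache independently with a known probability $p\le1/2$.

Let $H^{\rm th}$ be the largest expected number of hits of a demand policy that knows the sequence and its position in it, but not the future routing decisions. Put $h^{\rm th}=H^{\rm th}/(pT)$.

**Corollary 1.** *Let objects have unit size, $B\ge B_0$ and $pT\ge B$. There is a randomized function $U^{\rm th}$ of the thinned trace such that $h^{\rm th}\le U^{\rm th}\le h^{\rm th}+2\varepsilon$ with probability at least $1-B^{-1/3}$. Here $\varepsilon$ is taken at $\gamma=1$.*

*Proof.* Let $a=-\log(1-p)$. Replace each observed request by an independent number of consecutive copies, distributed as a Poisson$(a)$ variable conditioned to be positive. The result is the trace of the Poisson model in which $r_t$ has mass $a$ on $(t-1,t]$. The expected number of extra copies is $(a-p)T$. Writing $H_1(B)$ for the demand optimum of this model,
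$$H_1(B)\le H^{\rm th}+(a-p)T\le H_1(B+1)\le H_1(B)+aT/B .$$
The first inequality holds because a policy for the thinned sequence can simulate the copies. The second holds because one spare location serves all the copies. The third follows by removing the location with the fewest expected hits.

Set $U^{\rm th}=1-(a/p)(1-U_1-1/B)$. The claim follows from Theorem 1 and $a/p\le2\log2$. ∎

## 5 Limits of Trace Based Bounds

In this section, a statistic may be randomized and may use the request times.

**Theorem 3.** *Let objects have unit size.*

*(a) For all large $B$, all $\gamma\in(0,1]$ and every statistic $V$, there is a $\lambda$ with $B\le m\le5B$ such that*
$$\mathbb P\Big(|V-h_\gamma|>\frac{c}{\sqrt{1+\gamma\log B}}\Big)\ge\frac13 .$$

*(b) Suppose $\mathbb P(V\ge h_0)\ge1-\alpha$ for every $\lambda$ with $m\ge B$. Then $\mathbb P(V\ge1)\ge1-\alpha$ for every such $\lambda$.*

Part (a) uses two popularity distributions that generate almost the same request counts. They are constructed in Appendix 8.4.

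**Lemma 7.** *There is $c_0>0$ such that, for every $\omega\ge1$, there are symmetric laws $\pi_+,\pi_-$ of a real variable $u$ with the following properties.*

1. *Under each law, $\mathbb P(u=0)\ge0.9$ and $\mathbb Eu^4\le C\omega^{-4}$.*
2. *If $f(u)=f(0)+bu+b'u^++O(u^2)$ on $\mathbb R$, with $|b'|\le2$, then $\int f\,d(\pi_+-\pi_-)=c_0b'/\omega+O(\omega^{-2})$.*
3. *For every real $y$, the two mixtures of* Poisson$((y+u)^2)$ *are within $Ce^{-\omega^2/12}$ in total variation.*

*Proof of Theorem 3(a).* Write $\phi(\mu)=1-e^{-\mu}$. Let $t=\gamma$ if $\gamma\le1/2$, and $t=1/4$ otherwise. Define $\mu_0=y^2$, with $y>0$, by $\phi(\mu_0)=t$. Then $\mu_0\le\min(1,2\gamma)$. For a large constant $C_1$, put
$$\omega^2=C_1(\log B+1/\mu_0),\qquad\delta=\frac1{y\omega}=\frac1{\sqrt{C_1(1+\mu_0\log B)}} .$$
Draw $u_1,\dots,u_n$ independently, all from $\pi_+$ or all from $\pi_-$, and set $\mu_i=(y+u_i)^2$.

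*Case $\gamma\le1/2$.* Take $n=\lceil2B/\mu_0\rceil$. Give object $i$ constant intensity, of total mass $\mu_i$, on an interval of its own. The capacity never binds. By Lemma 2, $H_\gamma=\sum_if(u_i)$, where
$$f=\mu-\phi(\mu)+(\phi(\mu)-t)^+ .$$

*Case $\gamma>1/2$.* Take $n=8B$. In a first phase, each object has mass $\mu_0$ on an interval of its own. In a second phase, object $i$ has mass $\mu_i$ on an interval of its own. Let $f(u_i)$ be the value of object $i$ with one toll of price $t$ between the phases. When $\phi(\mu)\le1/2$, Lemma 2 gives
$$f=\mu_0-\tfrac14+\mu-\phi(\mu)+\tfrac14(\phi(\mu)-t)^+ .$$
Otherwise $|u|\ge c$, and this formula is off by $O(1)=O(u^2)$.

As in Lemma 1, $H_\gamma\le Bt+\sum_if(u_i)$. We claim that this is tight up to $O(\sqrt B)$ if at least $8n/9$ of the $u_i$ vanish, which happens with probability $1-o(1)$.

Let each object follow an optimal single-object policy, staying in the cache only during its own intervals or while held between them. An object with $u_i=0$ is requested in the first phase with probability $1/4$, and is then indifferent to being held. These objects can contribute any expected number between $0$ and $2n/9>B$ of held objects. The others contribute at most $n/9<B$. So we can make the expected number held exactly $B$.

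Now hold at most $B-1$ objects, leaving one location for the active object, and replace any further holding by a prefetch. This costs at most $1+\sqrt B$ in expectation, which proves the claim.

*Separation.* Uniformly in $u\in\mathbb R$,
$$(\phi(\mu)-t)^+=2ye^{-\mu_0}u^++O(u^2).$$
For $u\ge0$ this is Taylor's formula. For $-2y\le u<0$ the left side is zero, and for $u<-2y$ it is at most $\mu-\mu_0\le u^2$. Also, $\mu-\phi(\mu)$ has a bounded second derivative in $u$. So in both cases $f$ has the form in Lemma 7(2), with $|b|\le2y$ and $cy\le b'\le2y$.

The total mass of an object is $\bar m+2yu+u^2$, where $\bar m$ is $\mu_0$ in the first case and $2\mu_0$ in the second. Both this mass and $f$ have standard deviation $O(y/\omega)=O(\delta\bar m)$. Let $\bar H_\pm=\int f\,d\pi_\pm$, plus $Bt/n$ in the second case. By Chebyshev's inequality, with probability $1-o(1)$ under $\pi_\pm$,
$$m=n\bar m\,(1+O(\delta^2)+o(\delta)),\qquad h_\gamma=\bar H_\pm/\bar m+O(\delta^2)+o(\delta).$$
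Lemma 7(2) gives $(\bar H_+-\bar H_-)/\bar m\ge c\delta-O(\delta^2)$. For large $C_1$, it follows that $B\le m\le5B$ and that the two ranges of $h_\gamma$ are separated by at least $c\delta$.

*Indistinguishability.* Given the request counts in the intervals, the request times have the same law under both choices. By Lemma 7(3), the two laws of the data are within $Cne^{-\omega^2/12}\le0.1$ in total variation. The two error probabilities of any test therefore sum to at least $0.9$.

Suppose $V$ were within a third of the separation with probability above $2/3$, for every $\lambda$ with $B\le m\le5B$. It would give a test whose error probabilities sum to at most $2/3+o(1)$, a contradiction. Finally, $\delta\ge c/\sqrt{1+\gamma\log B}$. ∎

*Proof of Theorem 3(b).* Cut time into cells of mass at most $\delta$. In each cell, independently, choose one object with probability proportional to its mass there. Scale up its intensity so that it carries the whole mass of the cell, and silence the other objects.

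The resulting random $\lambda'$ has total mass $m$. It has $h_0=1$, since only one object is active at a time. The number of requests in a cell has the same law under $\lambda$ and $\lambda'$. Given that this number is one, the request also has the same law, after averaging over $\lambda'$. The two laws of the data are therefore within $\delta m$ in total variation. Hence $\mathbb P_\lambda(V\ge1)\ge1-\alpha-\delta m$. Let $\delta\to0$. ∎

## 6 Related Literature

The closest work is [3]. Carrasco, Ferragut and Paganini [6] put its optimality result in the framework of stationary point processes and derived a large-scale limit for renewal traffic. Both works take the request law as given. On traces, hazard rates have been fitted parametrically [3] and by kernel methods [7]. Theorem 3(b) shows that any such fit needs assumptions beyond the Poisson property if it is to certify the HR bound.

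For known request laws, the optimal online number of misses can be approximated within constant factors [8, 9]. Learning guarantees under changing popularity, such as those in [10], depend on how fast popularity changes. To our knowledge, no earlier trace based bound converges to the non-anticipative optimum uniformly over all intensities.

Several of our tools are established. Imposing the capacity in expectation goes back to Whittle [11] and is standard for timer based caches [12]; see [13] for a recent use. Estimating a nonsmooth functional through a polynomial approximation, with a lower bound from two nearly indistinguishable priors, is the method of [14, 15, 16, 17]. The rate $1/\sqrt{\log n}$ appears in [15, 17] for the $L_1$ distance when there is about one sample per symbol. Optimal values can also be estimated with fewer samples than are needed to learn the policy in contextual bandits [18]. Theorem 3(b) is in the spirit of Donoho's one-sided inference [19]. In Lemma 5, the dyadic noise is borrowed from private counting [20], and the near-linear degree was suggested by quantum estimation of distributions [21].

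The new difficulty is that our functional is the value of a control problem and depends on whole intensity paths. Lemmas 3, 4 and 6 reduce it to local terms that can be estimated at the one-dimensional rate, up to $\log\log B$ factors.

## 7 Conclusion

For conditionally Poisson traffic with at least $B$ expected requests, one trace determines the optimal non-anticipative performance with worst-case error $(1+\gamma\log B)^{-1/2}$, up to powers of $\log\log B$. Any fixed positive prefetch cost makes the optimum measurable as $B$ grows. With free prefetching, no nontrivial bound can be certified.

Three questions remain open. One is whether the $\log\log B$ factors can be removed. Another is how much is gained from traces far longer than $B$, since our lower bound uses traces of length $\Theta(B)$. The third is whether optimized functions $\psi$ with small $K$ improve on Bélády's bound at practical cache sizes.

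## 8 Appendix

### 8.1 Proof of Lemma 3

Let $d$ be the value of $W^{\rm in}-W^{\rm out}$ at $x$ for the problem to the right of $x$. Let $\Psi(y)$ be the value of the problem to the left of $x$, with terminal reward $y$. Dynamic programming gives $I=\Psi(d)-\Psi(0)$, so $0\le I\le d\le1$. It therefore suffices to consider perturbations of size $\delta\le1$.

**The right side.** Write $A_j=A_j^+$ and $r=r^+$. In the backward recursion of Lemma 2, let $\varphi$ be $e^{-u}$ times the current value of $1-d$, where $u$ is the distance from $x$. It starts at $e^{-A_{r+1}}$. For $j=r,\dots,1$ it is updated by
$$\varphi\leftarrow\min\Big\{e^{-A_j},\ \max\{(1-\gamma)e^{-A_j},\varphi\}+\rho e^{-A_j}\Big\},$$
and finally $1-d=\max(1-\gamma,\varphi)$.

The final $\varphi$ is monotone and positively homogeneous in the numbers $e^{-A_j}$. Moving each $A_j$ by at most $\delta$ therefore multiplies $1-d$ by a factor in $[e^{-\delta},e^\delta]$. So $d$ changes by at most $\delta$.

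Each update is $1$-Lipschitz in $\varphi$, and $0\le\varphi\le e^{-w}$ at distances of at least $w$. So truncation at $w$ changes $d$ by at most $e^{-w}$. Lemma 2 also gives $d\le A_{r+1}$.

**A formula for the left side.** Now write $A_j=A_j^-$ and $r=r^-$. Put $\rho_j=\rho$ for $j\le r$, and $\rho_{r+1}=1$. Let $d_j(y)$ be the value of $W^{\rm in}-W^{\rm out}$ on reaching the $j$th entry of the profile in the backward recursion. By Lemma 2,
$$\Psi(y)=A_{r+1}+y-\sum_{j\le r+1}\min(\rho_j,d_j(y)).$$
Until the recursion is first clipped at $0$ or $\gamma$, the value $d_j$ equals
$$\bar d_j=1-e^{-A_j}(1-y+P_j),\qquad P_j=\sum_{i<j}\rho_ie^{A_i}.$$
Define
$$b_j=1+P_j-(1-\rho_j)e^{A_j},\qquad t_j=1+P_j-(1-\gamma)e^{A_j}.$$
Then $\bar d_j<\rho_j$ exactly when $y<b_j$, and $\bar d_j<\gamma$ exactly when $y<t_j$.

Take $y\in(0,\gamma)$ distinct from all these thresholds. Let $j$ be the first index with $\bar d_j>\gamma$ or $\bar d_j<\rho_j$. It exists because $\rho_{r+1}=1$. The other terms of the sum in $\Psi$ are locally constant in $y$. If $\bar d_j>\gamma$, then $\Psi'(y)=1$. Otherwise $\Psi'(y)=1-e^{-A_j}$.

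The second case occurs with $j\le k$ exactly when
$$y<y_k:=\max_{j\le k}\min(b_j,t_1,\dots,t_j).$$
Let $[\,\cdot\,]$ denote clipping to $[0,1]$. Let $Y(u)$ be the largest $[y_k]$ with $A_k\le u$, or $0$ if there is none. Then $\Psi'(y)=\int_0^\infty e^{-u}\mathbf 1\{y>Y(u)\}\,du$, and so
$$I=\int_0^\infty e^{-u}(d-Y(u))^+du=d-G,\qquad G=\int_0^\infty e^{-u}\min(d,Y(u))\,du. \tag{5}$$

By (5), $I$ is $1$-Lipschitz in $d$. Truncation at $w$ leaves $Y(u)$ unchanged for $u<w$. With the bound for the right side, this proves $|I(A)-I(A\wedge w)|\le2e^{-w}$.

**Perturbing the left side.** Let all entries be at most $w$, and mark perturbed quantities with a tilde. Each $b_j$ and $t_j$ has the form $1+P-R$, with $P\ge0$ and $0\le R\le e^{A_j}$. Its clipped value is $(1-(R-P)^+)^+$. Both $P$ and $R$ change by factors in $[e^{-\delta},e^\delta]$, so
$$(\tilde R-\tilde P)^+\le(R-P)^++3\delta R .$$
It follows that $[\tilde y_k]\ge[y_k]-3\delta e^{A_k}$, and hence
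$$\tilde Y(u+\delta)\ge Y(u)-3\delta e^{\min(u,w)} .$$
With $d$ fixed, integration gives $\tilde G\ge e^{-\delta}G-3\delta(w+1)$. By symmetry, $|\tilde G-G|\le(3w+4)\delta$. Adding the change in $d$ gives $\ell_w=3w+5$.

Finally, suppose $2w\le\gamma$. For $y<w$ we have $\bar d_j\le y+A_j<\gamma$ for all $j$. Hence $Y(u)\ge w\ge d$ for $u\ge w$, in both profiles. The first integral in (5) is then over $[0,w]$, so $I$ is $w$-Lipschitz in $d$. The error term in the comparison of $G$ and $\tilde G$ is needed only for $u<w$, which gives $\tilde G\ge e^{-\delta}G-3\delta w$. Since $G\le w$, we obtain $\ell_w=5w$. ∎

### 8.2 Proof of Lemma 5

Let $p=\log_2K+1$. Pad each of the two vectors in $u\in\mathcal M$ to length $K$ by repeating its last entry, and give it a zeroth entry $0$. Let $z(u)$ list the increments of both vectors over all dyadic intervals of $\{1,\dots,K\}$.

The map $z$ is linear and has at most $4K$ coordinates. By monotonicity, $\|z(u)\|_1\le2p$. Each entry of $u$ is a sum of at most $p$ coordinates of $z(u)$. Extend $g$ to the whole space, keeping its range and its Lipschitz constant. We can then write $g(u)=G(z(u))$, where $G$ takes values in $[0,1]$ and is $p$-Lipschitz in the sup norm.

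Let $\xi$ have independent coordinates with density proportional to $(\sin x/x)^{2p}$. The normalizing integral is at least $c/\sqrt p$, so $\mathbb P(|\xi_j|>x)\le Cx^{1-2p}$. Since $2^p=2K$,
$$\mathbb E\|\xi\|_\infty\le2+4KC\int_2^\infty x^{1-2p}\,dx\le C .$$
Thus $G_\eta(z)=\mathbb E\,G(z+\eta\xi)$ is within $Cp\eta$ of $G$.

The Fourier transform of the density of $\eta\xi_j$ is supported in $[-2p/\eta,2p/\eta]$. Bernstein's inequality states that a bounded function with spectrum in $[-a,a]$ satisfies $\|f'\|_\infty\le a\|f\|_\infty$. Applied one coordinate at a time, it bounds every partial derivative of $G_\eta$ of order $k$ by $(2p/\eta)^k$.

Take $\eta=8ep^2/q$. On $\|z\|_1\le2p$, the Taylor polynomial of $G_\eta$ at $0$ of degree $q$ has error at most
$$\frac{(4p^2/\eta)^{q+1}}{(q+1)!}\le2^{-q-1}.$$
Composing it with $z(u)$ gives $P$, with error at most $Cp^3/q$. ∎

### 8.3 Computing $\psi$

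In Lemma 6, the function $g$ has at most $L^2+2$ variables and is evaluated by Lemma 2. Choose the polynomial of degree at most $q\le K$ that minimizes the largest error on the grid of mesh $K^{-4}$ in $\mathcal M$. This is a linear program of size $K^{O(L^2)}=B^{o(1)}$.

The grid suffices. Each coordinate direction is the difference of two vertices of $\mathcal M$. Markov's polynomial inequality on segments therefore bounds each partial derivative of a polynomial of degree at most $K$ by $4K^2$ times its supremum on $\mathcal M$. For large $K$, that supremum is then at most twice the maximum on the grid.

Apply this to the difference between the computed polynomial and the one in Lemma 5. The error of the computed polynomial is at most five times the bound in that lemma. Formula (2), used on both sides, then gives each value of $\psi_w$ from at most $4^K=B^{o(1)}$ evaluations. ∎

### 8.4 Proof of Lemma 7

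Let $\kappa$ be a real, even Schwartz function whose Fourier transform $\hat\kappa$ has compact support, takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Let $\kappa^\pm$ be its positive and negative parts, and let $a=1/(10\|\kappa\|_1)$.

Give $\pi_\pm$ the density $a\,e^{-u^2}\omega\,\kappa^\pm(\omega u)$, and put the remaining probability at $0$. Property 1 is immediate. Moreover,
$$\int f\,d(\pi_+-\pi_-)=a\int(f(u)-f(0))\,e^{-u^2}\omega\kappa(\omega u)\,du. \tag{6}$$

In (6), the term $bu$ vanishes by symmetry, and $u^+e^{-u^2}=u^++O(u^2)$. This gives property 2, with
$$c_0=\frac a2\int|u|\,\kappa(u)\,du=\frac a{2\pi}\int\frac{1-\hat\kappa(\xi)}{\xi^2}\,d\xi>0 .$$

For property 3, let $q_k(u)=e^{-(y+u)^2}(y+u)^{2k}/k!$ and $g_k(u)=e^{-u^2}(q_k(u)-q_k(0))$. These functions are entire. For real $u$ and $v$ we have $\sum_k|q_k(u+iv)|=e^{2v^2}$, and hence
$$\sum_k|g_k(u+iv)|\le2e^{-u^2+3v^2}.$$
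Shifting the contour of the Fourier integral to $|v|=|\xi|/6$ gives $\sum_k|\hat g_k(\xi)|\le Ce^{-\xi^2/12}$.

Since $g_k(0)=0$, we have $\int\hat g_k=0$. So (6) becomes
$$\int q_k\,d(\pi_+-\pi_-)=\frac a{2\pi}\int\hat g_k(\xi)\,\big(\hat\kappa(\xi/\omega)-1\big)\,d\xi .$$
The integrand vanishes for $|\xi|\le\omega$. Summing absolute values over $k$ gives at most $Ce^{-\omega^2/12}$. ∎
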